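# Jumps in the regularization path of reduced rank operator regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the reduced rank regression estimator depends on its Tikhonov parameter. Because of the rank constraint, the estimator can jump, and we ask at how many points of a given tuning grid it can do so. Let $d$ and $m$ bound the ranks of the input covariance and of the cross-covariance, and let $\tau=m(2d-m)/4$. For every target rank $r<m$ and every grid of at most $\tau-3d/2$ points, we construct an arbitrarily well-conditioned dataset whose estimator jumps at each grid point. The leading term is sharp: for almost every grid, no dataset produces jumps at more than $\tau+d$ of its points. The same threshold holds for Gaussian and Matérn input kernels. A whole path has at most $\frac32\tau+O(d)$ jumps, and some paths exceed the generic threshold by a constant factor.

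## 1. Introduction

Let $\mathcal H$ and $\mathcal G$ be reproducing kernel Hilbert spaces with feature maps $\phi$ and $\psi$. Given data $(x_i,y_i)_{i\in[n]}$, a rank $r$ and a parameter $\gamma>0$, the reduced rank estimator [8, 14] is

$$
A_{r,\gamma}:=\operatorname*{arg\,min}_{\operatorname{rank}(A)\le r}\ \frac1n\sum_{i=1}^n\|\psi(y_i)-A\phi(x_i)\|_{\mathcal G}^2+\gamma\|A\|_{\rm HS}^2 . \tag{1.1}
$$

It is obtained by truncating the SVD of $(C+\gamma I)^{-1/2}T$, where $C$ and $T$ are the empirical input covariance and cross-covariance. Let $\sigma_1(\gamma)\ge\sigma_2(\gamma)\ge\cdots$ be the singular values of this operator.

Turri, Kostic, Novelli and Pontil [18] compute (1.1) by a randomized algorithm and select $\gamma$ by grid search. Their error bounds decay geometrically in the number of power iterations when $\sigma_r(\gamma)>\sigma_{r+1}(\gamma)$. Where this gap closes, the bounds stop decaying, and the exact estimator may be discontinuous in $\gamma$. This suggests a question.

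> *At how many points of a given grid can the estimator of a single dataset jump?*

Say that a dataset has *size* $(d,m)$ if $\operatorname{rank}C\le d$ and $\operatorname{rank}T\le m$. Throughout, $1\le r<m\le d$. If $C$ commutes with $TT^*$, the numbers $\sigma_i^{-2}(\gamma)$ lie on at most $m$ lines. There are then at most $m-1$ jumps for $r=1$, and $O(mr^{1/3})$ in general [4]. Without commutativity, the answer is governed by

$$
\tau=\tau(d,m):=\tfrac14\,m(2d-m),
$$

whatever the value of $r$. We prove the following.

* **Every** grid of at most $\tau-\frac32d$ points consists entirely of jumps of some dataset of size $(d,m)$ (Theorem 3.3).
* For **almost every** grid, every such dataset jumps at no more than $\tau+d$ grid points (Theorem 4.2).
* No path has more than $\frac32\tau+\frac14d+2$ jumps (Theorem 4.3).
* For $m=d$ and $r=1$, some paths have at least $(\frac{10}9-o(1))\tau$ jumps (Theorem 4.5). Thus "almost every" cannot be replaced by "every".

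For $n$ samples in infinite-dimensional feature spaces, the threshold for generic grids is therefore $n^2/4+O(n)$, already at rank one. We do not determine the leading constant for exceptional grids.

#### Related work

Worst-case path complexity has been studied for the Lasso [12] and for support vector machines [5]. Those problems are convex, and one counts linear pieces. Regularity of reduced rank estimators in the responses is discussed in [13]. We know of no earlier count of their jumps in $\gamma$, nor of a threshold for eigenvalue crossings at prescribed locations.

A double eigenvalue of a real symmetric matrix imposes two conditions [19], and $(C,T)$ has $2\tau+O(d)$ parameters up to rotations. This predicts our threshold but proves neither bound: the conditions might be dependent, or might have no real solution with all crossings between the $r$-th and $(r+1)$-th eigenvalues.

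Jumps are singular points of a plane curve, so for $m=d$ the classical upper bound is $\binom d2\approx2\tau$. For $r=1$, crossings are related to flat portions of numerical ranges [2]. Perturbing reducible curves is a classical method, used by Hilbert [7]. Theorem 4.3 adapts Petrovsky's inequality [16], in the double-cover form recalled in [3]. Theorem 4.5 combines Hilbert's construction with the polynomials of Stothers [17]. It is close in spirit to [3] and to Orevkov's curves with many deeply nested ovals [15].

#### Structure of the paper

Section 2 reduces the question to symmetric pencils. Section 3 constructs datasets with prescribed jumps, and Section 4 bounds the number of jumps. Section 5 treats two outputs, radial kernels and perturbed data.

#### Notation

We write $C_\gamma=C+\gamma I$ and list eigenvalues in decreasing order. The standard basis vectors are $e_i$. The space $\mathcal P_{d,m}$ consists of real polynomials in two variables, of total degree at most $d$ and of degree at most $m$ in the second variable. Its dimension is $\frac12(m+1)(2d-m+2)$.

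## 2. Background and preliminaries

The covariances are $C=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$ and $T=\frac1n\sum_i\phi(x_i)\otimes\psi(y_i)$. Restrict them to $\operatorname{Im}C$ and $\operatorname{Im}T^*$, and if necessary pad $C$ with an identity block and $T$ with zeros. A dataset of size $(d,m)$ then gives matrices
$$
C\in\mathbb R^{d\times d},\quad C\succ0,\qquad T\in\mathbb R^{d\times m}.
$$
Conversely, every such pair arises from $d$ samples and linear kernels: take the rows of $\sqrt d\,C^{1/2}$ as inputs and those of $\sqrt d\,C^{-1/2}T$ as outputs.

**Proposition 2.1** ([18, Proposition 2.1], restated). *Let $H(\gamma):=T^\top C_\gamma^{-1}T$, with eigenvalues $\sigma_i^2(\gamma)$. If $\sigma_r(\gamma)>\sigma_{r+1}(\gamma)$, then*
$$A_{r,\gamma}=\Pi_r(\gamma)\,T^\top C_\gamma^{-1},$$
*where $\Pi_r(\gamma)$ projects onto the $r$ leading eigenvectors of $H(\gamma)$.*

A *tie* is an isolated zero of $\sigma_r-\sigma_{r+1}$ in $(0,\infty)$. At a tie $\sigma_r>0$, since the rank of $H(\gamma)$ is constant. A *jump* is a tie at which the one-sided limits of $A_{r,\gamma}$ differ. Our lower bounds produce jumps, and our upper bounds count all ties.

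We use three standard results.

**Fact 1** (Rellich; see [9]). *A real symmetric matrix depending analytically on one real variable has analytic eigenvalues and orthonormal eigenvectors, suitably labelled.*

**Fact 2** ([6, 11]). *Let $F(t,w)$ be a real polynomial of total degree $d$, monic of degree $d$ in $w$, with only real roots $w$ for each real $t$. Then $F=\det(wI-A_0-tA_1)$ for real symmetric $d\times d$ matrices $A_0,A_1$.*

**Fact 3** (Comessatti; see [3, Corollary 2.2]). *A smooth real projective surface $Y$ satisfies $\chi(Y(\mathbb R))\le h^{1,1}(Y)$.*

The generalized eigenvalue problem $TT^\top h=\sigma^2C_\gamma h$ is linear in $\gamma$ and $\mu=\sigma^{-2}$. We therefore set
$$N:=TT^\top,\qquad P(\mu):=\mu N-C,$$
and denote the eigenvalues of $P(\mu)$ by $\lambda_i(\mu)$.

**Proposition 2.2.** *Let $\gamma_0,\mu_0>0$.*

1. *The numbers $\lambda_i(\mu_0)-\gamma_0$ and $\mu_0\sigma_i^2(\gamma_0)-1$ have the same sign.*
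2. *Suppose that $\lambda_r(\mu_0)=\lambda_{r+1}(\mu_0)=\gamma_0$ has multiplicity exactly two, and that the two analytic branches through it have different positive slopes. Then $\gamma_0$ is a jump.*

*Proof.* The matrix $P(\mu)-\gamma I$ is congruent to $\mu C_\gamma^{-1/2}NC_\gamma^{-1/2}-I$, so (1) is Sylvester's law of inertia.

For (2), part (1) shows that the inverse functions of the two branches take the values $\sigma_r^{-2}(\gamma)$ and $\sigma_{r+1}^{-2}(\gamma)$. Hence two analytic eigenvalues of $H(\gamma)$ exchange positions $r$ and $r+1$ at $\gamma_0$, while the others stay away from them. By Fact 1, the one-sided limits of $\Pi_r$ differ by $uu^\top-vv^\top$, where $u,v$ are orthonormal eigenvectors of $H(\gamma_0)$ with eigenvalue $1/\mu_0$. Since $Tu\ne0$, the limits of $A_{r,\gamma}$ differ. ∎

## 3. Datasets with prescribed jumps

We start from two identical copies of a diagonal problem, so that every eigenvalue is double. We then perturb the copies so that the splitting of the $i$-th pair is, to leading order, a rational function with $2(i-1)$ zeros of our choice. Each pair is responsible for one batch of grid points.

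Let $\iota=0$ for odd $r$ and $\iota=1$ for even $r$, and put
$$
k=\Big\lfloor\frac{d-\iota}2\Big\rfloor,\qquad b=\Big\lfloor\frac{m-\iota}2\Big\rfloor,\qquad k_0=k-b,\qquad \rho=\frac{r+1-\iota}2 .
$$
Then $1\le\rho\le b\le k$. The number of jumps will be
$$
\nu_r(d,m):=\sum_{i=k_0+1}^k2(i-1)=b(2k-b-1).
$$
Since $\tau$ increases in each argument on $0\le m\le d$,
$$
\nu_r(d,m)=\tau(2k,2b)-b\ \ge\ \tau(d-2,m-2)-\tfrac d2\ \ge\ \tau(d,m)-\tfrac32d. \tag{3.1}
$$

Fix a grid $\Gamma\subset(0,\infty)$ with $\nu_r(d,m)$ points. The construction has five steps.

1. Split $\Gamma$ into consecutive batches $\Gamma_i$ of size $2(i-1)$, for $k_0<i\le k$. Enclose them in the interiors of disjoint, increasingly ordered compact intervals $\mathcal I_i\subset(0,\infty)$.

2. Choose lines $\ell_i(\mu)=a_i\mu-c_i$, $i\in[k]$, by Lemma 3.1. Put $N_0=\operatorname{diag}(a_i)$ and $\Lambda(\mu)=\operatorname{diag}(\ell_i(\mu))$. For $i>k_0$, let $\mathcal M_i=\ell_i^{-1}(\mathcal I_i)$, and for $j<i$ let $\xi_{ij}$ solve $\ell_i=\ell_j$.

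3. Attach to each $\gamma\in\Gamma_i$ a parameter $z_\gamma$ in the interior of $\mathcal M_i$. Put $R_i=1$ for $i\le k_0$, and
$$
R_i(\mu;z)=\frac{\prod_{\gamma\in\Gamma_i}(\mu-z_\gamma)}{\prod_{j<i}(\mu-\xi_{ij})^2}\qquad(i>k_0).
$$

4. Take the matrices $G(z)$ and $Q(z)$ of Lemma 3.2. With $E=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)$, define
$$
P'(\mu)=\Lambda(\mu)+E^{-1}GE+(E^{-1}GE)^\top,\qquad P''(\mu)=P'(\mu)+EQE. \tag{3.2}
$$

5. Choose $z$ as a function of $\varepsilon$, and take $P=P'\oplus P''$.

### 3.1. The diagonal problem and its splitting

**Lemma 3.1.** *There are lines with $a_i=0$ for $i\le k_0$, and with all other $a_i$ and all $c_i$ arbitrarily close to $1$, such that:*

1. *the lines are distinct, the nonzero slopes are distinct, and no three lines meet at a point;*
2. *for $i>k_0$ and $\mu\in\mathcal M_i$, exactly $\rho-1$ of the other values $\ell_j(\mu)$ exceed $\ell_i(\mu)$, and none equals it.*

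*Proof.* Temporarily number the intervals $1,\dots,b$, and choose $t_i$ between $\mathcal I_i$ and $\mathcal I_{i+1}$. Among the affine functions $g_i(\gamma)=\sum_{j<i}(\gamma-t_j)$, the strictly largest on $\mathcal I_i$ is $g_i$. For small $\eta>0$ define
$$
h_i=t_{\rho-1}-\gamma+\eta g_i\quad(i<\rho),\qquad h_\rho=0,\qquad h_i=t_\rho-\gamma-\eta g_i\quad(i>\rho).
$$
On all the intervals, the first group lies below the last. The function $h_\rho$ lies below both groups on $\mathcal I_i$ for $i<\rho$, between them on $\mathcal I_\rho$, and above both for $i>\rho$. In each case $h_i$ is strictly the $\rho$-th smallest on $\mathcal I_i$.

For small $\theta>0$, take as the lines of nonzero slope the inverses of $\gamma\mapsto1+\gamma+\theta h_i(\gamma)$. Take the other lines to be constants near $-1$. Then (2) holds. It is an open condition, so a small generic perturbation also gives (1). ∎

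**Lemma 3.2.** *There are a strictly upper triangular $G$ and a symmetric $Q$, both analytic in $z$, with the following property. For each $i\in[k]$, the pencil $U(\mu)=\Lambda(\mu)+G$ has a rational eigenvector $x_i(\mu)\in e_i+\operatorname{span}(e_1,\dots,e_{i-1})$ with*
$$
U(\mu)x_i(\mu)=\ell_i(\mu)x_i(\mu),\qquad x_i(\mu)^\top Q\,x_i(\mu)=R_i(\mu;z).
$$
*The vector $x_i$ is constant for $i\le k_0$, and otherwise has poles only at the $\xi_{ij}$.*

*Proof.* For $i\le k_0$ take $Ge_i=0$ and $x_i=e_i$, and let the leading $k_0\times k_0$ block of $Q$ be the identity.

Let $i>k_0$, and suppose the leading blocks of order $i-1$ have been chosen. No three lines meet, so the points $\xi_{ij}$, $j<i$, are distinct and the vectors $y_j:=x_j(\xi_{ij})$ are defined. By triangularity these vectors form a basis of $\operatorname{span}(e_1,\dots,e_{i-1})$.

The vector $(\ell_i(\mu)I-U(\mu))y_j$ is affine in $\mu$ and vanishes at $\xi_{ij}$. It therefore equals $(\mu-\xi_{ij})(a_iI-N_0)y_j$. So for any scalars $\alpha_j$, the eigenvector equation holds with
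$$
x_i(\mu):=e_i+\sum_{j<i}\frac{\alpha_jy_j}{\mu-\xi_{ij}},\qquad Ge_i:=\sum_{j<i}\alpha_j(a_iI-N_0)y_j .
$$
Moreover,
$$
x_i^\top Qx_i=Q_{ii}+2\sum_{j<i}\frac{\alpha_j\,e_i^\top Qy_j}{\mu-\xi_{ij}}+\sum_{j,j'<i}\frac{\alpha_j\alpha_{j'}\,y_j^\top Qy_{j'}}{(\mu-\xi_{ij})(\mu-\xi_{ij'})}.
$$
The coefficient of the double pole at $\xi_{ij}$ is $\alpha_j^2R_j(\xi_{ij})$.

By Lemma 3.1(2), $\xi_{ij}$ lies outside $\mathcal M_i$, and also outside $\mathcal M_j$ if $j>k_0$. Each batch has even size. Hence both $R_j(\xi_{ij})$ and the double-pole coefficient of $R_i$ at $\xi_{ij}$ are positive, and a unique $\alpha_j>0$ matches the double poles.

Since the $y_j$ form a basis, the numbers $e_i^\top Qy_j$ can be chosen freely, and we use them to match the residues. Setting $Q_{ii}=1$ matches the value at infinity. All these choices are analytic in $z$. ∎

### 3.2. Placing the jumps

**Theorem 3.3.** *For every $\Gamma\subset(0,\infty)$ with $|\Gamma|\le\nu_r(d,m)$, in particular whenever $|\Gamma|\le\tau-\frac32d$, there is a dataset of size $(d,m)$ for which $A_{r,\gamma}$ jumps at every point of $\Gamma$. The eigenvalues of $C$ and the nonzero singular values of $T$ can be taken arbitrarily close to $1$.*

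*Proof.* Add points so that $|\Gamma|=\nu_r(d,m)$, and carry out steps 1–4.

Because $G$ is strictly upper triangular, $P'$ and $P''$ are polynomial in $\varepsilon$ and equal $\Lambda$ at $\varepsilon=0$. The similar matrices
$$
EP'E^{-1}=U+E^2G^\top E^{-2},\qquad EP''E^{-1}=U+E^2G^\top E^{-2}+E^2Q
$$
are also polynomial in $\varepsilon$, and equal $U$ at $\varepsilon=0$.

Fix $i>k_0$. For $\mu\in\mathcal M_i$, the eigenvalue $\ell_i(\mu)$ is simple. For small $\varepsilon$ it continues to simple eigenvalues $\lambda'$ of $P'$ and $\lambda''$ of $P''$, each the $\rho$-th largest. Let $v',v''$ be their eigenvectors, and let $x',x''$ be the corresponding eigenvectors of the similar matrices. Normalize all four to have $i$-th coordinate $1$. They are analytic in $(\mu,z,\varepsilon)$, and
$$
Ev'=\varepsilon^ix',\qquad Ev''=\varepsilon^ix''.
$$
At $\varepsilon=0$ we have $v'=v''=e_i$ and $x'=x''=x_i(\mu)$. Symmetry gives $(\lambda''-\lambda')\langle v',v''\rangle=\langle v',EQEv''\rangle$. Thus
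$$
\lambda''-\lambda'=\varepsilon^{2i}F_i(\mu,z,\varepsilon),\qquad F_i:=\frac{\langle x',Qx''\rangle}{\langle v',v''\rangle},\qquad F_i(\mu,z,0)=R_i(\mu;z). \tag{3.3}
$$

For $\gamma\in\Gamma_i$ put $z^0_\gamma=\ell_i^{-1}(\gamma)$. Since $a_i>0$, the equation $\lambda'=\gamma$ has an analytic solution $\mu_\gamma(z,\varepsilon)$ with $\mu_\gamma(z,0)=z_\gamma^0$. Consider the square system
$$
F_i\big(\mu_\gamma(z,\varepsilon),z,\varepsilon\big)=0\qquad(k_0<i\le k,\ \gamma\in\Gamma_i).
$$
At $\varepsilon=0$ it reads $R_i(z^0_\gamma;z)=0$, and $z=z^0$ is a solution. The Jacobian in $z$ there is diagonal, with entries $-\partial_\mu R_i(z^0_\gamma;z^0)\neq0$. The implicit function theorem gives a solution $z(\varepsilon)\to z^0$.

Fix a small $\varepsilon>0$. At each $\mu_\gamma$ we have $\lambda'=\lambda''=\gamma$. Both slopes are close to $a_i>0$, and they differ because $\partial_\mu F_i\ne0$. In $P'\oplus P''$ these two eigenvalues occupy positions $2\rho-1$ and $2\rho$.

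This pencil has the form $\mu N-C$, with $C$ close to the identity and $N=N_0\oplus N_0$ of rank $2b$. Write $N=TT^\top$. For odd $r$ we have $r=2\rho-1$, and Proposition 2.2 finishes the proof.

For even $r$, append a scalar problem with covariance $\lambda_{\min}(C)$ and cross-covariance slightly larger than $\|T\|$. Its singular value dominates for every $\gamma$, so the crossings move to positions $2\rho=r$ and $r+1$. The size is $(2k+\iota,2b+\iota)$ in both cases, which is within $(d,m)$. ∎

## 4. Bounds on the number of jumps

### 4.1. Generic grids

Let $f(\gamma,\mu)$ be the square-free part of $\det(\gamma I-P(\mu))$, taken monic in $\gamma$. It belongs to $\mathcal P_{d,m}$.

A tie $\gamma_0$ gives a singular point $(\gamma_0,\sigma_r^{-2}(\gamma_0))$ of the curve $f=0$. Indeed, the graphs of $\sigma_r^{-2}$ and $\sigma_{r+1}^{-2}$ lie in the curve and locally meet only there, so the curve is not a manifold at that point.

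The next lemma is a case of the classical independence of adjoint conditions. Symmetry of the pencil allows a direct proof.

**Lemma 4.1.** *Evaluations at distinct real singular points $(\gamma_j,\mu_j)$ of $f=0$ are linearly independent on $\mathcal P_{d,m}$.*

*Proof.* Suppose that $\mathcal Lg:=\sum_j\alpha_jg(\gamma_j,\mu_j)$ vanishes on $\mathcal P_{d,m}$. We let $\mathcal L$ act on the variables $(x,y)$. Define
$$
q_j(\gamma)=\frac{f(\gamma,\mu_j)}{\gamma-\gamma_j},\qquad W(\gamma,\mu)=\sum_j\frac{\alpha_jq_j(\gamma)}{\mu-\mu_j}.
$$
Since $\gamma_j$ is a multiple root of $f(\cdot,\mu_j)$, the polynomial $q_j$ vanishes at every eigenvalue of the symmetric matrix $P(\mu_j)$. Hence $q_j(P(\mu_j))=0$, and $W(P(\mu),\mu)$ is a symmetric matrix *polynomial* in $\mu$.

We claim that its eigenvalues $W(\lambda_i(\mu),\mu)$ tend to zero as $\mu\to+\infty$. By Weyl's inequality, $\gamma=\lambda_i(\mu)$ is either bounded or asymptotic to a positive multiple of $\mu$. In the first case the claim is clear.

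In the second case, apply $\mathcal L$ to the polynomial
$$
\frac{f(\gamma,\mu)-f(\gamma,y)-f(x,\mu)+f(x,y)}{(\gamma-x)(\mu-y)}\in\mathcal P_{d,m}.
$$
Using $f(\gamma,\mu)=0$, we get
$$
W(\gamma,\mu)=-\sum_{s\ge0}\mu^s\,\mathcal L\Big[\frac{g_s(x,y)}{\gamma-x}\Big],\qquad\text{where}\quad\sum_{s\ge0}\mu^sg_s(x,y)=\frac{f(x,\mu)-f(x,y)}{\mu-y}.
$$
Here $\deg g_s\le d-1-s$ and $\deg_yg_s\le m$, so $\mathcal L(x^ag_s)=0$ for $a<s$. Removing the first $s$ terms of the geometric series for $1/(\gamma-x)$ gives
$$
W(\gamma,\mu)=-\sum_{s\ge0}(\mu/\gamma)^s\,\mathcal L\Big[\frac{x^sg_s(x,y)}{\gamma-x}\Big]\longrightarrow0 .
$$

It follows that $W(P(\mu),\mu)\equiv0$. For all but finitely many real $\mu$, the matrix $P(\mu)$ has $\deg_\gamma f$ distinct eigenvalues, whereas $\deg_\gamma W<\deg_\gamma f$. Thus $W\equiv0$. Its residue at $\mu_j$ is
$$f(\gamma,\mu_j)\sum_{i:\,\mu_i=\mu_j}\frac{\alpha_i}{\gamma-\gamma_i},$$
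so every $\alpha_j$ vanishes. ∎

**Theorem 4.2.** *Let the points of $\Gamma\subset(0,\infty)$ be algebraically independent over $\mathbb Q$. Then every dataset of size $(d,m)$ has at most*
$$\tfrac14(m+1)(2d-m+2)\le\tau+d$$
*ties in $\Gamma$.*

The hypothesis holds almost surely for a finite grid drawn from any joint density. The dataset may be chosen after the grid.

*Proof.* Let $\gamma_1,\dots,\gamma_J\in\Gamma$ be ties, with singular points $p_1,\dots,p_J$. By Lemma 4.1, the space $V$ of polynomials in $\mathcal P_{d,m}$ vanishing at all the $p_j$ has dimension $\dim\mathcal P_{d,m}-J$.

By algebraic independence, there are derivations $\partial_1,\dots,\partial_J$ of the field $\mathbb R$ with $\partial_i\gamma_j=\delta_{ij}$. For a derivation $\partial$, let $f^\partial$ be obtained by applying $\partial$ to the coefficients of $f$. Differentiating $f(p_j)=0$ and using $\nabla f(p_j)=0$ gives $f^\partial(p_j)=0$. Thus each $f^{\partial_i}$ lies in $V$.

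These $J$ polynomials are linearly independent. Indeed, suppose that $f^\partial=0$ for $\partial=\sum_it_i\partial_i$. Then $\partial$ vanishes on the field generated by the coefficients of $f$, and hence on every real number algebraic over that field. A square-free curve has finitely many complex singular points, so each $\gamma_j$ is such a number. Therefore $t_j=\partial\gamma_j=0$.

We conclude that $J\le\dim\mathcal P_{d,m}-J$. ∎

### 4.2. The whole path

**Theorem 4.3.** *A dataset of size $(d,m)$ has at most $\frac32\tau+\frac14d+2$ ties.*

*Proof.* In this proof let $k=\lceil d/2\rceil$ and $b=\lceil m/2\rceil$, and pad the data to size $(2k,2b)$.

Let $X$ be the projective plane blown up at the point at infinity of the $\mu$-axis. Its real part is a circle bundle over $\gamma\in\mathbb{RP}^1$. Let $D$ be $k$ times the class of a line minus $k-b$ times the exceptional class. It is base-point free and satisfies
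$$D^2=b(2k-b)>0,\qquad K_X\cdot D=-2k-b.$$
The real sections of $2D$ form $\mathcal P_{2k,2b}$ and have well-defined signs on $X(\mathbb R)$. Put
$$F=(-1)^r\det(C_\gamma-\mu N),\qquad\Omega=\{F>0\}\subset X(\mathbb R).$$

*Ties contribute to $\chi(\Omega)$.* When $C_\gamma$ is invertible, $F=(-1)^r\det C_\gamma\,\det(I-\mu H(\gamma))$. By continuity, the restriction of $F$ to any real fibre is either zero or a binary form of degree $2b$ with only real roots. So $\Omega$ meets that fibre in some number $a(\gamma)\ge0$ of open arcs.

Distinct arcs persist as distinct arcs in nearby fibres, because the roots separating them move continuously and remain real. Hence $a(\gamma^+)\ge a(\gamma)$. At a tie the inequality is strict, since the additional arc $\sigma_r^{-2}<\mu<\sigma_{r+1}^{-2}$ opens.

Given $J$ ties, choose a nonempty finite set $S\subset\mathbb{RP}^1$ containing them, such that the semialgebraic family $\Omega$ is trivial over each complementary interval. For a surface without boundary, the Euler characteristic equals its compactly supported version. Counting open cells gives
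$$
\chi(\Omega)=\sum_{\gamma\in S}\big(a(\gamma^+)-a(\gamma)\big)\ge J. \tag{4.1}
$$

*An upper bound on $\chi(\Omega)$.* Let $F_0$ be the sum of the squares of a real basis of sections of $D$. It is positive on $X(\mathbb R)$, and $F/F_0$ has finitely many critical values. For small $\varepsilon>0$, the set $\{F\ge\varepsilon F_0\}$ is therefore a smooth surface with boundary and a deformation retract of $\Omega$.

By Bertini's theorem, a small real perturbation $\tilde F$ of $F-\varepsilon F_0$ has a smooth complex zero set. The double cover $Y=\{w^2=\tilde F\}$ is then smooth, and $\chi(Y(\mathbb R))=2\chi(\Omega)$. The double-cover formulas [1, §V.22] give
$$
\chi(Y(\mathbb C))=8+4D^2+2K_X\cdot D,\qquad\chi(\mathcal O_Y)=2+\tfrac12(D^2+K_X\cdot D).
$$
Also $h^1(\mathcal O_Y)=h^1(X,-D)=0$, because $D$ is nef and big. Consequently
$$h^{1,1}(Y)=\chi(Y(\mathbb C))-2\chi(\mathcal O_Y)=4+3D^2+K_X\cdot D.$$
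Fact 3 and (4.1) yield
$$J\le2+\tfrac32b(2k-b)-k-\tfrac b2 .$$
To finish, use $b(2k-b)\le\tau(d+1,m+1)=\tau+\frac14(2d+1)$, together with $k\ge d/2$ and $b\ge1$. ∎

### 4.3. Exceptional grids

Splitting a triple curve produces more jumps than splitting a double one, although their locations can no longer be prescribed. The local model is a cubic.

**Lemma 4.4.** *Let $e\geq1$ be odd and $M=(5e-1)/2$. There are real polynomials $p,q$, of degrees at most $2e$ and $3e$, such that*
$$y^3-3p(u)y+2q(u)=\prod_{a=1}^3\big(y-y_a(u)\big)$$
*with $y_a$ real analytic on $\mathbb R$. At $M$ distinct points $s_j$, two of the roots cross transversally at a positive value, while the third is negative.*

*Proof.* Draw a plane tree with $e+1$ leaves and trivalent inner vertices, symmetric about an axis that meets it only at the midpoint of one edge. Attach a loop at each leaf, symmetrically. The resulting map on the sphere has $2e$ trivalent vertices, $3e$ edges, $e+1$ faces of length one, and one face of length $2M$.

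Its Belyi function $\beta$ [10, Chapter 2] has triple zeros at the vertices, and in each face a pole whose order is the length of that face. The function $\beta-1$ has double zeros at the edge midpoints. By the reflection symmetry, we can take $\beta$ real, with the pole of order $2M$ at $u=0$ and no other real pole or zero.

After fixing signs, $\beta=p^3/(p^3-q^2)$ for coprime real binary forms of degrees $2e$ and $3e$, and
$$p^3-q^2=u^{2M}\Delta .$$
Neither $p$ nor $\Delta$ vanishes on $\mathbb{RP}^1$. Evaluating at $u=0$ gives $p>0$. Evaluating at a real zero of the odd-degree form $q$ then gives $\Delta>0$. We may assume that $q(0)>0$.

We now split the zero at $u=0$. Modulo $u^{2M}$, the differential of $(p,q)\mapsto p^3-q^2$ is
$$3p^2\dot p-2q\dot q\equiv\frac{p^2}q\,(3q\dot p-2p\dot q).$$
It is onto, because $p^2/q$ is a unit and, by coprimality, the bracket ranges over all polynomials of degree at most $5e$.

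Apply the implicit function theorem to the remainder of $p^3-q^2$ modulo $\prod_j(u-s_j)^2$. For small distinct $s_j$, it gives nearby $p,q$ with $p^3-q^2=\tilde\Delta\prod_j(u-s_j)^2$ and $\tilde\Delta>0$. The discriminant of the cubic is $108(p^3-q^2)$, and its roots at $s_j$ are $q/p$, $q/p$ and $-2q/p$. The assertions follow. ∎

**Theorem 4.5.** *As $d\to\infty$, there are datasets of size $(d,d)$ for which $A_{1,\gamma}$ has at least $(\frac5{18}-o(1))d^2=(\frac{10}9-o(1))\tau$ jumps.*

*Proof.* Fix an odd $e$, and let $k$ be a multiple of $2e$. In the $(t,w)$-plane put $B_i=w^2-i(1+t^2)$ and $B=B_{k/2}$. For distinct $w_j>\sqrt{k/2}$ and small $\eta>0$, let
$$h=\prod_{i=1}^{k/2}B_i+\eta\prod_{j=1}^k(w-w_j).$$
Consider the $k+1$ curves $w=0$ and $w=\pm\sqrt{(i+\frac12)(1+t^2)}$, $i\in[k/2]$. On them $h$ alternates in sign and has modulus at least a constant times $(1+t^2)^{k/2}$. Thus $h(t,\cdot)$ has one simple root in each of the $k$ bands between them.

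The top branch of $h=0$ meets $B=0$ transversally at the $2k$ points where $B=0$ and $w=w_j$. For distinct small $\theta_i$, the polynomial
$$g=L\prod_{i=1}^{k/(2e)}(B-\theta_i)$$
has degree $k/e$ and at least $k^2/e$ simple zeros on that branch. For large $L$, it takes each value $s_j$ of Lemma 4.4 near each of these zeros, with nonzero derivative along the branch. This gives $Mk^2/e$ marked points.

For small $\delta>0$ consider
$$F=h^3-3\delta^2p(g)h+2\delta^3q(g)=\prod_{a=1}^3\big(h-\delta y_a(g)\big),$$
which has degree $3k$. On the separating curves $y_a(g)=O((1+t^2)^{k/2})$. So for every $t$, each analytic factor has a root in each band, and $F(t,\cdot)$ has $3k$ real roots counted with multiplicity.

Near a marked point, $(h,g)$ are local coordinates and $\partial_wh>0$. Two of the curves $h=\delta y_a(g)$ cross transversally where $h>0$, while the third lies in $h<0$. Hence the two largest roots of $F(t,\cdot)$ cross transversally, above all the others, at $Mk^2/e$ values of $t$.

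By Fact 2, these roots are eigenvalues of a symmetric pencil $A_0+tA_1$ of order $3k$. Put
$$P(\mu)=A_0+(\mu-t_0)A_1+(a\mu-c)I.$$
Choose $t_0$ so that all the crossings have $\mu>0$, and then $c$ so that $C=-P(0)\succ0$. Finally choose $a$ so large that $N=A_1+aI\succ0$ and all the crossing eigenvalues are positive. They are distinct because $\lambda_1$ is now strictly increasing.

Proposition 2.2 gives $\frac{5e-1}{18e}(3k)^2$ jumps. Take the largest admissible $k\le d/3$, let $d\to\infty$, and then let $e\to\infty$. ∎

## 5. Examples

#### Two outputs

For $m=2$ the threshold is exactly $\tau(d,2)=d-1$. Let $C=\operatorname{diag}(c_i)$ and $\zeta_i=(T_{i1}+\mathrm iT_{i2})^2$. Then
$$\sigma_1^2(\gamma)-\sigma_2^2(\gamma)=\Big|\sum_{i=1}^d\frac{\zeta_i}{c_i+\gamma}\Big|,$$
so there are at most $d-1$ ties.

Conversely, given distinct $c_i$ and any $d-1$ grid points, take the $\zeta_i$ to be the residues of $\prod_j(\gamma-\gamma_j)/\prod_i(\gamma+c_i)$. Then $H(\gamma)$ is diagonal, and its entries exchange order at each $\gamma_j$. For instance, let $c=(1,2,3)$, and let $T$ have rows $(\sqrt3,0)$, $(0,\sqrt{12})$ and $(\sqrt{10},0)$. The rank-one estimator predicts only the second output for $1<\gamma<2$, and only the first for $\gamma<1$ or $\gamma>2$.

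#### Gaussian and Matérn kernels

The neuroscience experiment of [18] combines a Matérn input kernel with a linear output kernel. Fixing the kernels in this way does not lower the threshold.

**Corollary 5.1.** *Let the input kernel be $\varphi(\|x-x'\|)$ on $\mathbb R^{n-1}$, where $\varphi$ is continuous, positive and strictly decreasing, with $\varphi(0)=1$. Let the output kernel be linear on $\mathbb R^m$, with $r<m<n$. Every grid of at most $\nu_r(n-1,m)=\tau(n,m)-O(n)$ points consists of jumps of some dataset with $n$ samples.*

*Proof.* Put $\kappa=\varphi(1)$ and $c_0=(1-\kappa)/n$. Apply Theorem 3.3 to $\Gamma/c_0$ and rescale. This gives a pair $(C,T)$ of size $(n-1,m)$ that jumps on $\Gamma$, with $C$ arbitrarily close to $c_0I$.

Let $\tilde C=C\oplus(1-\operatorname{tr}C)$, and let $O_0$ be orthogonal with last column $\mathbf1/\sqrt n$. For $v\perp\mathbf1$, set
$$O=\exp(v\mathbf1^\top-\mathbf1v^\top)\,O_0,\qquad K=O\tilde CO^\top.$$
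At $(C,v)=(c_0I,0)$ we have $K=c_0I+\frac\kappa n\mathbf1\mathbf1^\top$, and the derivative of its diagonal in the direction $v$ is $2\kappa v$. Since $\operatorname{tr}K=1$, the implicit function theorem gives a small $v$ for which every $K_{ii}=1/n$.

For $i\ne j$, the numbers $\varphi^{-1}(nK_{ij})$ are close to $1$, so they are the edge lengths of a simplex in $\mathbb R^{n-1}$. Take its vertices as inputs; their normalized kernel matrix is $K$. Take as outputs the rows of $\sqrt n\,O\tilde C^{-1/2}\tilde T$, where $\tilde T$ is $T$ with a zero row appended. The resulting covariances are orthogonally equivalent to $(\tilde C,\tilde T)$. ∎

#### Perturbed data

A perturbation of the data can remove an exact tie, but a small one does not remove the swing of the estimator. For $r=1$, take the dataset of Theorem 3.3 and choose $\gamma^-<\gamma<\gamma^+$ close to each grid point. The estimators at $\gamma^-$ and $\gamma^+$ belong to different blocks, so their ranges are orthogonal. The gap is open at $\gamma^\pm$, so these ranges remain nearly orthogonal on an open set of pairs $(C,T)$.

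This open set may be very small. By (3.3) the gaps are tiny, and the competing estimators have almost the same regularized risk. Our results concern the minimizer, and do not imply that the algorithms of [18] have large excess risk.

## 6. Conclusions

The rank constraint and the Tikhonov penalty together can make the estimator jump on the order of $dm$ times. On a generic grid, the largest possible number of jumps is $m(2d-m)/4+O(d)$ for every target rank, and well-conditioned data attain this number on every sufficiently large grid.

Two questions remain open. For $m=d$ and $r=1$, the maximum over the whole path lies between $(\frac5{18}-o(1))d^2$ and $(\frac38+o(1))d^2$, and we do not know the correct constant. We also do not know the threshold for $m\ge3$ when the inputs are fixed in advance and only the outputs may be chosen.
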